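\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable and Private Stochastic Convex Optimization:\\ Tight Oracle Lower Bounds for Non-smooth Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that stability and privacy can make non-smooth stochastic convex optimization quadratically more expensive. In high dimension, any algorithm with excess risk and uniform stability $O(1/\sqrt n)$ needs $\tilde\Omega(n^2)$ subgradient queries, which answers a question of Feldman, Koren and Talwar. Privately releasing $k$ parameters of a high-dimensional model at the non-private rate takes $\tilde\Theta(nk)$ queries, for all $k$ up to $n/\mathrm{polylog}(n)$. Without these constraints, $n$ queries suffice. The lower bounds apply to arbitrary randomized algorithms, including those with hidden state.
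\end{abstract}

\section{Introduction}
\label{sec:intro}
A learning algorithm is often required to be insensitive to each of its training records. Uniform stability asks this of the loss of the output, and differential privacy asks it of the output distribution. For convex learning, the number of samples needed under either requirement is well understood. Much less is known about whether these requirements force additional computation.

We study this question for the problem
\begin{equation}
\label{eq:sco}
\min_{x\in\cX}\; F(x)=\E_{f\sim\cD}[f(x)],
\end{equation}
where the algorithm has first-order access to $n$ convex Lipschitz losses drawn independently from $\cD$. Two classical methods attain the optimal excess risk $O(1/\sqrt n)$. Regularized empirical risk minimization (ERM) is stable, but for non-smooth losses the known solvers need about $n^2$ subgradients to inherit that stability. One pass of stochastic gradient descent (SGD) uses $n$ subgradients, but is unstable without smoothness \citep{BFGT20}.

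This gap is a central obstacle to efficient private optimization. \citet{FKT20} reduced private optimization to stable optimization, and asked for a faster uniformly stable algorithm in the non-smooth case. \citet{AMU20} obtained a private linear-time algorithm for privacy parameter $\epsilon=O(1/\sqrt n)$. Later work reached subquadratic complexity for constant $\epsilon$ by adding noise to every coordinate, so its guarantees depend on the ambient dimension \citep{AFKT21,KLL21,CJJ23}. We prove that no dimension-free improvement exists.

\paragraph{Stability.} For excess risk $\alpha\ge n^{-1/2}$ and a budget of $Q\in[\alpha^{-2},\alpha^{-4}]$ queries, the best uniform stability attainable in all dimensions is
\[
\gamma=\tilde\Theta\Big(\frac{1}{n\alpha^3\sqrt Q}\Big)
\]
(Theorems~\ref{thm:stab} and~\ref{thm:stabub}). In particular, $\alpha,\gamma=O(1/\sqrt n)$ requires $\Omega(n^2/\log^2 n)$ queries. Regularized ERM with a standard solver is therefore optimal up to logarithmic factors.

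\paragraph{Privacy.} Write $x=(w,u)$, where $w\in\R^k$ is to be released and $u$ is a nuisance parameter that is fitted but never published. The quality of $w$ is measured by $\min_uF(w,u)$. This is the setting of semiparametric estimation, and its min--max analogue is training against an adversary that is later discarded. For $k\le n/\mathrm{polylog}(n)$, privacy is statistically almost free, whatever the dimension of $u$. We show that it raises the query complexity from $n$ to $\tilde\Theta(nk)$ (Theorem~\ref{thm:main}): each released coordinate costs about one pass over the data. To our knowledge, this is the first superlinear first-order lower bound caused by central differential privacy in a convex problem that places no structural restriction on the algorithm.

The hard instances have dimension a large polynomial in $n$. When \emph{all} coordinates are released, nontrivial private accuracy forces the dimension to be $O(n^2\epsilon^2)$. Our results do not exclude a linear-time algorithm for that problem. They show that one cannot come from a dimension-free stable solver.

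\paragraph{Idea of the proof.} We take the maximum of two convex functions that have separate families of subgradients and slightly different optimal values of $w$. To make progress, an algorithm must query a point that combines about $\alpha^{-2}$ records. With high probability, every such combination involves some of $t\approx n\alpha^2\log n$ special records, which the algorithm cannot recognize. These records decide which family it sees. The subgradients it has already used then keep that family on top, by a margin of order $1/(\alpha Q)$. Thus $t$ records control its entire view, and that view is the same as on an ordinary i.i.d.\ instance.

\section{Notation and Preliminaries}
\label{sec:prelim}
Norms are Euclidean and $\BB^d$ is the unit ball of $\R^d$. The domain is $\cX=\BB^k\times\BB^D$, with points $x=(w,u)$. We allow $k=0$. The letters $c,C$ denote positive absolute constants, except when $c$ is an index. A tilde hides logarithmic factors.

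A \emph{record} is a convex $1$-Lipschitz function on $\R^{k+D}$, and a dataset is a list $S=(f_1,\dots,f_n)$ of records. Neighboring datasets differ in one entry. An algorithm accesses $S$ only through a first-order oracle. A query $(i,x)\in[n]\times\cX$ returns $f_i(x)$ and the subgradient of $f_i$ at $x$ of least norm. Our upper bounds work with any choice of subgradient. Randomness, memory and computation between queries are unrestricted.

An algorithm has \emph{excess risk} $\alpha$ if its output satisfies $\E F(\hat x)-\min_\cX F\le\alpha$ for every $\cD$, when $S\sim\cD^n$. The \emph{profile risk} is $\Phi(w)=\min_{u\in\BB^D}F(w,u)$. An algorithm that outputs only $\hat w\in\BB^k$ has \emph{excess profile risk} $\alpha$ if $\E\Phi(\hat w)-\min\Phi\le\alpha$ for every $\cD$. One pass of SGD achieves $O(1/\sqrt n)$ in both senses.

If $\xi$ is uniform on the unit sphere of $\R^d$ and $\|v\|\le1$, we use the standard bound
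\begin{equation}
\label{eq:cap}
\PP(\ip{\xi}{v}>s)\le e^{-ds^2/2}\qquad(s\ge0).
\end{equation}

\subsection{Stability and strongly convex problems}
\begin{definition}[Uniform stability \citep{BE02}]
An algorithm $\cA$ is $\gamma$-uniformly stable if $|\E f(\cA(S))-\E f(\cA(S'))|\le\gamma$ for all neighboring $S,S'$ and all records $f$.
\end{definition}
The expected generalization gap of such an algorithm is at most $\gamma$ \citep{BE02,SSSS10}. The definition is weaker than closeness of the outputs under a coupling, so our lower bound covers that notion too.

The next fact combines the mean-square bound for stochastic approximation \citep{NJLS09}, whose proof uses only strong monotonicity, with confidence boosting by independent repetition \citep{NY83}.
\begin{fact}
\label{fact:solver}
Consider a $\lambda$-strongly convex, or $\lambda$-strongly convex--concave, problem on a compact convex domain, with unbiased stochastic subgradients of norm at most $H$. Then $O(\lceil H^2/(\lambda r)^2\rceil\log(1/p))$ of these suffice to find a point within distance $r$ of the solution with probability $1-p$.
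\end{fact}

\subsection{Differential privacy}
\begin{definition}[\citealp{DMNS06}]
An algorithm $\cA$ is $(\epsilon,\delta)$-differentially private (DP) if $\PP(\cA(S)\in O)\le e^\epsilon\,\PP(\cA(S')\in O)+\delta$ for all neighboring $S,S'$ and measurable $O$.
\end{definition}
Only the output is required to be private. We use two standard facts \citep{DR14}. For datasets differing in $t$ entries, the inequality holds with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$. For $\epsilon\le1$, adding $\mathcal N(0,2\Delta^2\ln(1.25/\delta)\epsilon^{-2}I)$ to two vectors at distance at most $\Delta$ gives $(\epsilon,\delta)$-indistinguishable distributions.

\section{Related Work}
When all $d$ coordinates are released, the optimal private excess risk is of order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$ \citep{BFTT19}. We review the work on the cost of attaining it.

\paragraph{Upper bounds.} \citet{FKT20} use $O(n)$ gradients for smooth losses and $\tilde O(n^2)$ for non-smooth ones. For constant $\epsilon$, \citet{AFKT21} and \citet{KLL21} gave subquadratic algorithms, and \citet{CJJ23} reached $\tilde O(n+\min\{(nd)^{2/3},n^{4/3}\})$. Private rates independent of the dimension of an unreleased inner variable appear in the work of \citet{LL25} on smooth bilevel problems. Our matching private algorithm adapts the localization of \citet{FKT20}. Its min--max version follows the recursive regularization of \citet{BGM23}.

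\paragraph{Lower bounds under privacy.} The closest work is that of \citet{MN25}. They prove superlinear bounds for non-smooth losses when every minibatch of gradients passes through a private channel. For unrestricted private algorithms, their bound is $\tilde\Omega(\sqrt d/\alpha+\min\{\alpha^{-2},n\})$, which is at most linear in $n$. The lower bound of \citet{GLL22} concerns value queries only.

\paragraph{Lower bounds under stability.} \citet{BFGT20} showed that gradient descent and SGD need order $n^2$ steps to be both accurate and stable. \citet{ACKL21} proved an $\Omega(\alpha^{-4})$ iteration bound for the population risk of full-batch methods. Both use a maximum of linear functions to amplify a small data-dependent perturbation, and we borrow this idea. The difficulty here is that a general algorithm can inspect records separately, discard suspicious ones and compare runs on different subsets.

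\paragraph{Other techniques we use.} Hiding ordered directions by a random rotation is standard in oracle complexity \citep{NY83,WS16}. Planting a few records that meet every large queried subset is related to lower bounds for private black-box evaluation \citep{LRSS25}. Our final privacy attack is a correlation test of the fingerprinting type \citep{BUV14,DSSUV15}.

\section{Construction and Utility Analysis}
\label{sec:construction}
We now define the hard records and determine what an accurate algorithm must output on them.

Fix $\alpha\in[n^{-1/2},10^{-4}]$, integers $M\ge\alpha^{-2}$ and $t\in[n]$, and vectors $\theta^0,\theta^1\in\BB^k$. Assume $D\ge(1000nM)^{10}$; we have not optimized this exponent. Set
\[
\beta=1000\alpha,\quad N=n^2M,\quad g=\frac1{\beta M},\quad \zeta=\frac1{1000nM},\quad \eta=\zeta^2,\quad \nu=\frac{\zeta t}{40\beta n}.
\]
Here $M$ will bound the number of queries and $g$ is the margin from the introduction. The parameters $\zeta,\nu,\eta$ only break ties. Direct substitution, with $\beta\le0.1$, gives
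\begin{equation}
\label{eq:par}
\begin{gathered}
g\le\frac{\alpha}{1000},\qquad \max\{\zeta\sqrt t,\ \nu\}\le\frac g{1000},\qquad \zeta\sqrt M+\eta\le\frac{\beta}{500},\\
\max\{\zeta t(\zeta\sqrt M+\eta),\ M\eta\}\le\frac\nu{100}.
\end{gathered}
\end{equation}

Draw a uniformly random orthonormal family in $\R^D$, which we call the \emph{frame}:
\[
\phi,\ \psi,\qquad e_j\ \ (j\in[N]),\qquad r^\sigma_c,\ v^\sigma_c\ \ (\sigma\in\{0,1\},\ c\in[M]).
\]
The special indices are $K=[t]$, and $e_K=\sum_{j\in K}e_j$. Define
\[
p_j=\beta(\phi+\psi)+e_j,\qquad a^0_c=\beta\phi+r^0_c-\zeta e_K,\qquad a^1_c=\beta\phi+r^1_c,\qquad b^\sigma_c=\beta\psi+v^\sigma_c .
\]
For $\sigma\in\{0,1\}$, let $h^\sigma=\max\{0,V,A^\sigma,B^\sigma\}$, where
\begin{align*}
V(u)&=\max_{j\le N}|\ip{p_j}{u}|-2\beta,\\
A^\sigma(u)&=\max_{c\le M}\big(\ip{a^\sigma_c}{u}-3c\eta\big)-\frac\beta4-\sigma\nu,\\
B^\sigma(w,u)&=\max_{c\le M}\big(\ip{b^\sigma_c}{u}-3c\eta\big)+\max_{c\le M}\big(-\ip{a^\sigma_c}{u}-3c\eta\big)-\frac\beta4-\frac\beta8\ip{\theta^\sigma}{w}.
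\end{align*}
For $h$ equal to $h^0$, $h^1$ or $\max\{h^0,h^1\}$, the records are
\[
\ell_j[h](w,u)=\tfrac12h(w,u)-\tfrac18\ip{p_j}{u}\qquad(j\in[N]).
\]
Every affine piece of $h$ has slope at most $1.5$, so these functions are convex and $0.9$-Lipschitz.

The linear term pulls $u$ along $\phi+\psi$. The term $A^\sigma$ stops the motion along $\phi$, and $B^\sigma$ ties further motion along $\psi$ to the alignment of $w$ with $\theta^\sigma$. The term $V$ dominates $A^\sigma$ when a single record is given too much weight.

We use three datasets.
\begin{itemize}
\item The \emph{reference dataset} consists of $\ell_{j_i}[h^1]$, with $j_1,\dots,j_n$ independent and uniform in $[N]$.
\item $S^1$ consists of $\ell_{j_i}[\max\{h^0,h^1\}]$, with $(j_1,\dots,j_n)$ a uniformly random ordering of $[n]$.
\item $S^0$ is obtained from $S^1$ by replacing each index $j\in K$ with $n+j$.
\end{itemize}
The datasets $S^0$ and $S^1$ differ in $t$ records. We will invoke accuracy only on the reference dataset, which is i.i.d.\ given the frame and $\theta^1$.

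\begin{lemma}
\label{lem:risk}
Let $F=\frac1N\sum_j\ell_j[h^1]$, and put
\[
\Phi_0(w)=-\frac{3\beta}{32}-\frac{\beta}{64}\ip{\theta^1}{w},\qquad Y(w,u)=\ip{\psi-\phi}{u}-\frac14-\frac18\ip{\theta^1}{w}.
\]
For all $(w,u)\in\cX$,
\[
\Phi(w)\le\Phi_0(w)\qquad\text{and}\qquad F(w,u)\ge\Phi_0(w)+\frac\beta8|Y(w,u)|-\frac32\alpha .
\]
\end{lemma}
\begin{proof}
Let $X=\ip{\phi}{u}-1/4$ and $\bar e=\frac1N\sum_je_j$, so that $\|\bar e\|\le\alpha$. Since $\ip{\phi+\psi}{u}=2X+Y+\frac34+\frac18\ip{\theta^1}{w}$,
\[
2F(w,u)=2\Phi_0(w)+h^1(w,u)-\beta\Big(\frac X2+\frac Y4\Big)-\frac14\ip{\bar e}{u}.
\]
The point $u=\frac14\phi+(\frac12+\frac18\ip{\theta^1}{w})\psi$ lies in $\BB^D$ and has $X=Y=h^1=\ip{\bar e}{u}=0$. This proves the first claim.

For any $u\in\BB^D$, the largest inner product of $u$ with $M$ orthonormal vectors is at least their average, and hence at least $-M^{-1/2}\ge-\alpha$. With \eqref{eq:par}, this gives $h^1\ge\beta\max\{0,X,Y\}-2.1\alpha$. Finally,
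\[
\max\{0,X,Y\}-\frac X2-\frac Y4\ \ge\ \frac{\max\{0,Y\}}2-\frac Y4\ =\ \frac{|Y|}4 .\qedhere
\]
\end{proof}

Since $\beta=1000\alpha$, the lemma has two consequences on the reference dataset. If $\|\theta^1\|=1$, an algorithm with excess profile risk $\alpha$ satisfies
\begin{equation}
\label{eq:utilw}
\E\ip{\theta^1}{\hat w}\ge1-\frac{64\cdot2.5\alpha}{\beta}=0.84 .
\end{equation}
An algorithm with excess risk $\alpha$ has $\E|Y(\hat x)|\le0.02$. Markov's inequality then gives
\begin{equation}
\label{eq:utilu}
\PP\big(\ip{\psi-\phi}{\hat u}\ge1/16\big)\ge0.68 .
\end{equation}

\section{Stability and Privacy Proofs}
\label{sec:lower}
We show that an algorithm run on $S^\sigma$ never encounters $A^{1-\sigma}$ or $B^{1-\sigma}$. To handle adaptivity, we analyze a simulated oracle and then show that the real oracle agrees with it.

Fix $\sigma$ and distinct indices $j_1,\dots,j_n$, which must avoid $K$ if $\sigma=0$. Let $h^\sigma_q$ be $h^\sigma$ with its maxima restricted to $c\le q$ and $j\in\{j_1,\dots,j_n\}$. In \emph{simulation $\sigma$}, if the $q$-th query is to record $i$, it is answered according to $\ell_{j_i}[h^\sigma_q]$. Let $x_q=(w_q,u_q)$ be the $q$-th query point. We count the output as one more point, with $u=0$ if only $w$ is returned. If the algorithm has not halted by its $M$-th point, we stop it and take its output to be $0$.

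The point $x_q$ is a function of the algorithm's coins, of $\theta^\sigma$, and of the vectors $p_{j_i}$ ($i\le n$) and $a^\sigma_c,b^\sigma_c$ ($c<q$). These vectors are linearly independent, so there is a unique decomposition
\begin{equation}
\label{eq:dec}
u_q=\sum_{i\le n}\pi_i\,p_{j_i}+\sum_{c<q}\big(\lambda_c\,a^\sigma_c+\mu_c\,b^\sigma_c\big)+u_q^\perp
\end{equation}
with $u_q^\perp$ orthogonal to all of them. We suppress the dependence of the coefficients on $q$ and set $\lambda_c=\mu_c=0$ for $c\ge q$. Their sums are denoted by $\bar\pi,\bar\lambda,\bar\mu$. The coefficients are the coordinates of $u_q-u_q^\perp$ along $e_{j_i},r^\sigma_c,v^\sigma_c$. Their squares therefore sum to at most $1$, and $|\bar\lambda|\le\sqrt M$.

Consider three events, each required at every point $x_q$ of the simulation.
\begin{itemize}
\item[$\cE_1$:] $|\ip{z}{u_q^\perp}|\le\eta$ for every frame vector $z$.
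\item[$\cE_2$:] $|\ip{\theta^0-\theta^1}{w_q}|\le g/(2\beta)$.
\item[$\cE_3$:] If $\max_i|\pi_i|\le5\beta$ and $\bar\pi\ge\frac1{10\beta}$, then $\sum_{i:\,j_i\in K}\pi_i\ge\frac t{20\beta n}$.
\end{itemize}
The following lemma uses rotation invariance and Bernstein's inequality. It is proved in Appendix~\ref{app:prob}.

\begin{lemma}
\label{lem:prob}
Fix $\theta^0,\theta^1$.
\begin{enumerate}
\item[(a)] In simulation $1$, the joint law of the transcript, the output and all coefficients in \eqref{eq:dec} is the same for every sequence of distinct indices.
\item[(b)] In either simulation, $\cE_1$ fails with probability at most $e^{-\sqrt D}$.
\item[(c)] In simulation $1$ with the indices of $S^1$, $\cE_3$ fails with probability at most $M\exp(-t/(1000\beta^2n))$. It never fails if $t=n$.
\end{enumerate}
\end{lemma}

The main step is deterministic.

\begin{lemma}
\label{lem:glue}
Run the algorithm and the corresponding simulation with the same coins and indices. Their first $M$ points coincide in each of these cases:
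\begin{enumerate}
\item[(i)] the reference dataset and simulation $1$, if the indices are distinct and $\cE_1$ holds;
\item[(ii)] $S^0$ and simulation $0$, if $\cE_1$ and $\cE_2$ hold;
\item[(iii)] $S^1$ and simulation $1$, if $\cE_1$, $\cE_2$ and $\cE_3$ hold.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a simulated point $(w,u)=x_q$. We show that every affine piece of the real record that the simulation omits is strictly inactive at this point. The real and simulated records then agree on a neighborhood, so the oracle answers agree, and the lemma follows by induction on $q$.

On $\cE_1$, each of the following holds up to an additive error of at most $\eta$:
\begin{equation}
\label{eq:coord}
\begin{gathered}
\ip{\phi}{u}\approx\beta(\bar\pi+\bar\lambda),\qquad \ip{\psi}{u}\approx\beta(\bar\pi+\bar\mu),\qquad \ip{e_{j_i}}{u}\approx\pi_i,\\
\ip{r^\sigma_c}{u}\approx\lambda_c,\qquad \ip{v^\sigma_c}{u}\approx\mu_c,\qquad \ip{r^{1-\sigma}_c}{u}\approx0,\qquad \ip{v^{1-\sigma}_c}{u}\approx0 .
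\end{gathered}
\end{equation}
For an index $j$ outside the dataset,
\begin{equation}
\label{eq:outside}
|\ip{e_j}{u}|\le\zeta|\bar\lambda|+\eta\le\zeta\sqrt M+\eta .
\end{equation}
We also have $\zeta|\ip{e_K}{u}|\le\zeta\sqrt t$. We use \eqref{eq:par} throughout.

\emph{Step 1: the omitted pieces of $h^\sigma$.} For $c>q$, the inner products of $u$ with $a^\sigma_c$ and $a^\sigma_q$ differ by at most $2\eta$, and likewise for $b^\sigma_c$ and $b^\sigma_q$. The offsets differ by at least $3\eta$. Index $q$ thus strictly beats index $c$ in all three maxima. For $j$ outside the dataset, \eqref{eq:outside} gives $|\ip{p_j}{u}|\le\sqrt2\beta+\beta/500<2\beta$, so its pieces of $V$ are negative. This proves (i).

\emph{Step 2: $B^{1-\sigma}<h^\sigma$.} By \eqref{eq:coord},
\begin{equation}
\label{eq:Bother}
B^{1-\sigma}\le\beta\ip{\psi-\phi}{u}-\frac\beta4-\frac\beta8\ip{\theta^{1-\sigma}}{w}+\zeta\sqrt t .
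\end{equation}
Since $h^\sigma\ge0$, we may assume $B^{1-\sigma}\ge0$. Then $\ip{\psi-\phi}{u}\ge\frac18-\zeta\sqrt t/\beta$, and so $\bar\mu-\bar\lambda\ge\frac1{10\beta}$. Hence some $c<q$ has $\mu_c-\lambda_c\ge g/10$. Choosing this $c$ in both maxima of $B^\sigma$ gives
\[
B^\sigma\ge\beta\ip{\psi-\phi}{u}-\frac\beta4-\frac\beta8\ip{\theta^\sigma}{w}+\frac g{10}-8M\eta-\zeta\sqrt t .
\]
Subtracting \eqref{eq:Bother} and using $\cE_2$, we get
\[
B^\sigma-B^{1-\sigma}\ge\frac g{10}-\frac g{16}-8M\eta-2\zeta\sqrt t>0 .
\]

\emph{Step 3: $A^1<h^0$ on $S^0$.} We have $A^1\le\beta\ip{\phi}{u}-\beta/4-\nu$. The indices in $K$ lie outside $S^0$, so \eqref{eq:outside} gives $\zeta|\ip{e_K}{u}|\le\nu/100$. Choosing $c=q$,
\[
A^0\ge\beta\ip{\phi}{u}-\frac\beta4-\frac\nu{100}-4M\eta>A^1 .
\]
Steps 1--3 prove (ii).

\emph{Step 4: $A^0<h^1$ on $S^1$.} By \eqref{eq:coord},
\begin{equation}
\label{eq:Aother}
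A^0\le\beta\ip{\phi}{u}-\frac\beta4-\zeta\ip{e_K}{u}<\beta .
\end{equation}
If some $|\pi_i|>5\beta$, then $V\ge5\beta-\eta-\sqrt2\beta-2\beta>\beta$, and we are done. So assume that $\max_i|\pi_i|\le5\beta$ and $A^0\ge0$. The latter implies $\bar\pi+\bar\lambda\ge\frac1{5\beta}$. By \eqref{eq:coord} and \eqref{eq:Aother}, for every $c\le q$,
\begin{equation}
\label{eq:Adiff}
A^1-A^0\ge\lambda_c+\zeta\ip{e_K}{u}-\nu-4M\eta .
\end{equation}
If $\bar\lambda\ge\frac1{10\beta}$, then some $\lambda_c\ge g/10$, and the right side of \eqref{eq:Adiff} is positive. Otherwise $\bar\pi\ge\frac1{10\beta}$, and $\cE_3$ gives
\[
\zeta\ip{e_K}{u}\ge\frac{\zeta t}{20\beta n}-\zeta t\eta\ge2\nu-\frac\nu{100}.
\]
The right side of \eqref{eq:Adiff} is then positive for $c=q$, where $\lambda_q=0$. Steps 1, 2 and 4 prove (iii).
\end{proof}

The indices of the reference dataset collide with probability at most $n^2/N=1/M$. Lemmas~\ref{lem:prob}(a) and~\ref{lem:glue} therefore let us transfer the utility guarantees \eqref{eq:utilw} and \eqref{eq:utilu} to $S^1$.

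\begin{theorem}
\label{thm:stab}
Let $n^{-1/2}\le\alpha\le10^{-4}$, let $Q\ge1$ be an integer, and let $D\ge(nQ)^{40}$. Suppose an algorithm on $\BB^D$ has excess risk $\alpha$, is $\gamma$-uniformly stable, and makes at most $Q$ queries in expectation on every dataset. Then
\[
\gamma\ge\frac{c}{n\alpha^3\sqrt Q\,\log(nQ)} .
\]
\end{theorem}
\begin{proof}
Use the construction with $k=0$, so that $\cE_2$ is trivial. Set $M=n^2Q^2$ and $t=\min\{n,\lceil1000\beta^2n\ln(8M)\rceil\}$. Let the test record $f(u)$ be the norm of the projection of $u$ onto the span of $\{r^1_c,v^1_c:c\le M\}$.

Consider $S^0$. The algorithm makes $M$ or more queries with probability at most $Q/M$. Otherwise, on $\cE_1$, Lemma~\ref{lem:glue}(ii) and \eqref{eq:coord} give $f(\hat u)\le\eta\sqrt{2M}$. Thus
\[
\E f(\cA(S^0))\le\eta\sqrt{2M}+\frac QM+e^{-\sqrt D}\le\frac3{n^2Q}.
\]

On the reference dataset, the algorithm halts within $10Q$ queries with probability at least $0.9$. Combine this with \eqref{eq:utilu}, Lemma~\ref{lem:glue}(i) and \eqref{eq:coord}. With probability at least $1/2$, simulation $1$ halts within $10Q$ queries, and its output has $\bar\mu-\bar\lambda\ge\frac1{17\beta}$. By Lemma~\ref{lem:prob}(a), the same holds with the indices of $S^1$. There $\cE_3$ fails with probability at most $1/8$. So, with probability at least $1/3$, the real output on $S^1$ satisfies
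\[
f(\hat u)\ge\frac1{\sqrt{20Q}}\sum_{c\le10Q}\ip{v^1_c-r^1_c}{\hat u}\ge\frac{1/(17\beta)-20Q\eta}{\sqrt{20Q}}\ge\frac1{81\beta\sqrt Q}.
\]

For each frame and ordering, stability bounds the difference between the two expectations of $f$ by $t\gamma$. Averaging gives
\[
t\gamma\ge\frac1{243\beta\sqrt Q}-\frac3{n^2Q}\ge\frac1{300\beta\sqrt Q}.
\]
The theorem follows because $t\le Cn\alpha^2\log(nQ)$.
\end{proof}

A $\gamma$-stable algorithm with excess \emph{empirical} risk $\alpha$ has excess risk $\alpha+\gamma$. The quadratic bound for $\alpha,\gamma=O(1/\sqrt n)$ therefore also applies to ERM solvers.

For privacy, we choose $\theta^1$ to be a small random rotation of $\theta^0$. The queries are nearly orthogonal to the direction of rotation, which ensures $\cE_2$. An accurate output on $S^1$ nevertheless has a detectable correlation with that direction.

\begin{theorem}
\label{thm:priv}
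Let $k\ge2$, $0<\epsilon\le1$, $n^{-1/2}\le\alpha\le10^{-4}$ and $L=\ln(nk/\epsilon)$. Assume
\[
D\ge(nk/\epsilon)^{30}\qquad\text{and}\qquad \ln(1/\delta)\ge C(1+n\alpha^2\epsilon)L .
\]
If an $(\epsilon,\delta)$-DP algorithm has excess profile risk $\alpha$ and always makes at most $Q$ queries, then
\[
\max\{Q,\alpha^{-2}\}\ge\frac{c\,k}{n\alpha^4\epsilon L^{3/2}} .
\]
\end{theorem}
\begin{proof}
Let $M=\max\{Q+1,\lceil\alpha^{-2}\rceil\}$. We may assume $M\le e^L$, since the claimed bound is at most $cnk/\epsilon$. Set
\[
t=\min\{n,\lceil5000\beta^2nL\rceil\},\qquad \bar\epsilon=t\epsilon,\qquad \kappa=\min\{\bar\epsilon,\sqrt{\bar\epsilon}\}.
\]
Then $\bar\epsilon=O(n\alpha^2\epsilon L)$. The hypotheses give $\delta\le e^{-5L-\bar\epsilon}$ and $\sqrt D\ge4L+\bar\epsilon$. It suffices to derive a contradiction from
\begin{equation}
\label{eq:contra}
M\le\frac{c_0\,k}{\beta^2\bar\epsilon\sqrt L},
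\end{equation}
where $c_0$ is a small absolute constant.

\emph{Choice of $\theta^0,\theta^1$.} Since $M\beta^2\ge1$ and $\kappa^2\le\bar\epsilon$, inequality \eqref{eq:contra} implies $20\kappa\le\sqrt{k-1}$. Choose $\omega\in[0,\pi/2]$ with $\sin\omega=20\kappa/\sqrt{k-1}$. Let $(\theta^0,\xi^0)$ be a uniform orthonormal pair in $\R^k$, independent of everything else, and put
\[
\theta^1=\theta^0\cos\omega+\xi^0\sin\omega,\qquad \xi^1=\theta^0\sin\omega-\xi^0\cos\omega .
\]
The pair $(\theta^1,\xi^1)$ is also uniform, and both identities remain true with the superscripts exchanged. Simulation $\sigma$ uses only $\theta^\sigma$. Given that simulation and $\theta^\sigma$, the vector $\xi^\sigma$ is therefore uniform on the unit sphere orthogonal to $\theta^\sigma$.

\emph{The simulations match the real runs.} By \eqref{eq:cap} and a union bound, with probability at least $1-2e^{-4L-\bar\epsilon}$ all points of simulation $\sigma$ satisfy $|\ip{\xi^\sigma}{w_q}|\le\sqrt{(10L+2\bar\epsilon)/(k-1)}$. Since $1-\cos\omega\le\sin^2\omega$, they then satisfy
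\[
|\ip{\theta^0-\theta^1}{w_q}|\le\frac{400\kappa^2+20\kappa\sqrt{10L+2\bar\epsilon}}{k-1}=O\Big(\frac{\bar\epsilon\sqrt L}{k}\Big).
\]
Here we used that $\kappa$, $\kappa^2$ and $\kappa\sqrt{\bar\epsilon}$ are all at most $\bar\epsilon$. By \eqref{eq:contra}, the right side is at most $1/(2\beta^2M)$, so $\cE_2$ holds. By Lemmas~\ref{lem:prob} and~\ref{lem:glue}, the output $\hat w^\sigma$ of simulation $\sigma$ differs from the real output on $S^\sigma$ with probability at most $\rho_\sigma$, where
\[
\rho_0=3e^{-4L-\bar\epsilon},\qquad \rho_1=4e^{-4L}.
\]
Simulation $0$ does not need $\cE_3$. This is why $\rho_0$ is small enough to absorb the factor $e^{\bar\epsilon}$ below.

\emph{The test.} Let $T^\sigma=\sqrt{k-1}\,\ip{\xi^0}{\hat w^\sigma}$, so that $|T^\sigma|\le\sqrt k$. The variable $T^0$ is symmetric, with $\E(T^0)^2\le1$ and $\PP(T^0>s)\le e^{-s^2/2}$. By \eqref{eq:utilw} and Lemmas~\ref{lem:prob} and~\ref{lem:glue}(i), we have $\E\ip{\theta^1}{\hat w^1}\ge0.8$. Since $\xi^0=\theta^1\sin\omega-\xi^1\cos\omega$ and $\E\ip{\xi^1}{\hat w^1}=0$,
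\begin{equation}
\label{eq:Tlarge}
\E T^1\ge16\kappa .
\end{equation}

Now fix the frame, the ordering and $(\theta^0,\xi^0)$, apply group privacy to $S^0$ and $S^1$, and average. For all $s\ge0$, this gives
\[
\PP(T^1>s)\le e^{\bar\epsilon}\,\PP(T^0>s)+\delta',\qquad \PP(T^1<-s)\ge e^{-\bar\epsilon}\,\PP(T^0<-s)-\delta',
\]
where $\delta'=\rho_1+e^{\bar\epsilon}\rho_0+te^{\bar\epsilon}\delta\le8e^{-4L}$. In particular, $2\sqrt k\,\delta'\le\epsilon\le\kappa$.

Integrate over $s\in[0,\sqrt k]$. If $\bar\epsilon\le1$, we use $\E\max\{T^0,0\}\le1/2$ to obtain
\[
\E T^1\le\tfrac12(e^{\bar\epsilon}-e^{-\bar\epsilon})+\kappa\le3\kappa .
\]
If $\bar\epsilon>1$, the upper tail alone gives
\[
\E T^1\le\sqrt{2\bar\epsilon}+\int_{\sqrt{2\bar\epsilon}}^\infty e^{\bar\epsilon-s^2/2}\,ds+\kappa\le4\kappa .
\]
Both bounds contradict \eqref{eq:Tlarge}.
\end{proof}

\section{Matching Algorithms}
\label{sec:upper}
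Standard tools show that both lower bounds are tight. They also show that the private task is statistically feasible, so the obstruction is computational.

\begin{theorem}
\label{thm:stabub}
Let $n^{-1/2}\le\alpha\le10^{-4}$ and $\alpha^{-2}\le Q\le\alpha^{-4}$. For every $D$, there is an algorithm on $\BB^D$ that makes $O(Q\log n)$ queries, has excess risk $O(\alpha)$, and is $O(1/(n\alpha^3\sqrt Q))$-uniformly stable.
\end{theorem}
\begin{proof}
Choose two disjoint random batches of $m=\lfloor\alpha^{-2}/2\rfloor$ records. Let $\hat x$ minimize the empirical risk of the first batch plus $\frac\alpha2\|x\|^2$. Changing one record moves $\hat x$ by at most $2/(\alpha m)=O(\alpha)$, so $\hat x$ has excess risk $O(\alpha)$.

Use Fact~\ref{fact:solver} to find $\tilde x$ within distance $r=1/(\alpha\sqrt Q)\in[\alpha,1]$ of $\hat x$, with probability $1-1/n$. Then run one pass of projected SGD on the second batch, over the points of $\BB^D$ within distance $r$ of $\tilde x$, and return the average iterate. Comparison with $\hat x$ bounds the excess risk by $O(\alpha+r/\sqrt m+1/n)=O(\alpha)$.

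Couple the runs on neighboring datasets through their coins. The outputs agree unless the changed record is selected, which has probability $2m/n$. In that case their expected distance is at most $O(\alpha)+4r+O(1/n)=O(r)$. The stability is therefore $O(mr/n)$.
\end{proof}

Algorithm~\ref{alg:loc} localizes the released variable $w$. It refits $u$ in each phase and never adds noise to it.

\begin{algorithm}[h]
\caption{Localization with an unreleased variable}
\label{alg:loc}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, privacy parameters $\epsilon,\delta$, number of phases $J$
\STATE Set $m=\lfloor n/J\rfloor$, $\rho=n^{1/J}$, $\Lambda=J/\sqrt n$, $\Lambda_j=\Lambda\rho^{j-1}$, $\tau=\epsilon^2/(\rho k\sqrt n\ln(1/\delta))$ and $w_0=0$
\FOR{$j=1,\dots,J$}
\STATE Let $F_j$ be the average of the next $m$ records, and let $(\hat w_j,\hat u_j)$ minimize
\[G_j(w,u)=F_j(w,u)+\tfrac\Lambda2\|u\|^2+\tfrac{\Lambda_j}2\|w-w_{j-1}\|^2\quad\text{over }\cX\]
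\STATE Find $\tilde w_j\in\BB^k$ with $\|\tilde w_j-\hat w_j\|\le\Delta_j:=\sqrt{\tau/\Lambda_j}$, with probability $1-\delta/4$
\STATE Let $w_j$ be the projection onto $\BB^k$ of $\tilde w_j+\mathcal N(0,\,18\Delta_j^2\ln(2.5/\delta)\epsilon^{-2}I_k)$
\ENDFOR
\ENSURE $w_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:privub}
Let $0<\epsilon\le1$, $0<\delta\le n^{-2}$, $1\le J\le\ln n$ and $1\le k\le n^{1-1/J}\epsilon^2/(16J\ln(1/\delta))$. For every $D$, Algorithm~\ref{alg:loc} is $(\epsilon,\delta)$-DP, has excess profile risk $O(J/\sqrt n)$, and makes $O(J^2n^{1+1/J}k\ln^2(1/\delta)/\epsilon^2)$ queries.
\end{theorem}
\begin{proof}
\emph{Queries.} In the variables $(\sqrt{\Lambda_j/\Lambda}\,w,\ u)$, the objective $G_j$ is $\Lambda$-strongly convex and has stochastic subgradients of norm $O(J)$. Fact~\ref{fact:solver} with $r=\sqrt{\tau/\Lambda}$ implements line 4 using $O(J^2\ln(1/\delta)/(\Lambda\tau))$ queries. Summing over the phases gives the stated count.

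\emph{Privacy.} Suppose a change of one record moves the minimizer of $G_j$ by $d=(d_w,d_u)$. Adding the two strong convexity inequalities gives $\Lambda_j\|d_w\|^2+\Lambda\|d_u\|^2\le2\|d\|/m$. Hence
\begin{equation}
\label{eq:sens}
\|d\|\le\frac2{\Lambda m},\qquad \Lambda_j\|d_w\|^2\le\frac4{\Lambda m^2}\le\frac{16J}{n^{3/2}}\le\tau .
\end{equation}
Except with probability $\delta/2$, the two values of $\tilde w_j$ are thus within $3\Delta_j$. The Gaussian noise makes the phase $(\epsilon,\delta)$-DP. Each record is used in at most one phase, and later phases depend on it only through that phase's output.

\emph{Risk.} Let $\Psi(w)=\min_u\{F(w,u)+\frac\Lambda2\|u\|^2\}$. This function is $1$-Lipschitz and within $\Lambda/2$ of $\Phi$. By \eqref{eq:sens}, the exact minimizer of $G_j$ has expected generalization gap at most $2/(\Lambda m)\le4/\sqrt n$. So, for any $w$ determined before phase $j$,
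\begin{equation}
\label{eq:phase}
\E\Psi(\hat w_j)\le\E\Psi(w)+\frac{\Lambda_j}2\E\|w-w_{j-1}\|^2+\frac4{\sqrt n}.
\end{equation}
The choice of $\tau$ gives
\[
\E\|w_j-\hat w_j\|^2=O\big(k\Delta_j^2\ln(1/\delta)/\epsilon^2+\delta\big)=O\big(1/(\Lambda_{j+1}\sqrt n)\big).
\]
Apply \eqref{eq:phase} with a minimizer of $\Psi$ for $j=1$, and with $w=\hat w_{j-1}$ for $j>1$. Summing yields $\E\Psi(\hat w_J)-\min\Psi=O(J/\sqrt n)$. Finally, $\Lambda_{J+1}=J\sqrt n$, so $\E\|w_J-\hat w_J\|=O(1/\sqrt n)$.
\end{proof}

Theorem~\ref{thm:priv} and Theorem~\ref{thm:privub} with $J=\lfloor\ln n\rfloor$ together determine the private query complexity.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1]$. Let $n$ be sufficiently large, $\delta=\exp(-\ln^4n)$, $2\le k\le n/\ln^6n$ and $D\ge(nk/\epsilon)^{30}$. The smallest worst-case number of queries with which an $(\epsilon,\delta)$-DP algorithm attains excess profile risk $C\ln n/\sqrt n$ is $\tilde\Theta(nk)$. Without privacy, $n$ queries suffice.
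\end{theorem}

\begin{remark}
The separation also holds at the exact statistical rate and with polynomially small $\delta$. Fix $\epsilon\in(0,1]$ and $b\in(0,1)$, and let $2\le k\le n^{1-b}$. With $J=\lceil2/b\rceil$, Theorem~\ref{thm:privub} gives excess profile risk $O_b(1/\sqrt n)$. For $\delta=n^{-C_b}$ with $C_b$ large enough, Theorem~\ref{thm:priv} shows that this risk requires $\Omega_b(nk/\log^{3/2}n)$ queries once $k$ exceeds $\log^2 n$.

Near the regime of \citet{AMU20}, take $\epsilon=\ln^2n/\sqrt n$ and $\delta=n^{-C}$. The two theorems show that releasing just two coordinates with risk $O(\log n/\sqrt n)$ is possible, and that it requires $\tilde\Omega(n^{3/2})$ queries.
\end{remark}

\section{Other Objectives}
\label{sec:minmax}
The same complexity arises in min--max learning. Suppose each record $f(w,z)$ is $1$-Lipschitz, convex in $w\in\BB^k$ and concave in $z\in\BB^k\times\BB^D$. Only $w$ is released, and its \emph{primal risk} is $\max_zF(w,z)$.

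\begin{theorem}
Theorems~\ref{thm:priv} and~\ref{thm:main} also hold for the excess primal risk of convex--concave records.
\end{theorem}
\begin{proof}
For the lower bound, write $z=(y,u)$ and replace each record $\ell$ of Section~\ref{sec:construction} with $-\ell(y,u)-\frac\beta{64}\ip{w}{y}$. A query to this record is simulated by one query to $\ell$. By Lemma~\ref{lem:risk}, the primal risk under the reference distribution lies in
\[
\frac{3\beta}{32}+\frac\beta{64}\|\theta^1-w\|+\Big[0,\frac32\alpha\Big].
\]
Excess primal risk $\alpha$ therefore implies $\E\|\theta^1-\hat w\|\le0.16$, and hence \eqref{eq:utilw}. This was the only use of accuracy in the proof of Theorem~\ref{thm:priv}.

For the upper bound, run Algorithm~\ref{alg:loc} with $J=\lfloor\ln n\rfloor$, with the regularizer $-\frac\Lambda2\|z\|^2$, and with saddle points in place of minimizers. Adding the two saddle-point inequalities again gives \eqref{eq:sens}, so the privacy and query bounds are unchanged.

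Let $\bar G_j$ be the population version of $G_j$, with saddle point $(w_j^*,z_j^*)$. For each record, $(w,z)\mapsto f(w,z_j^*)-f(w_j^*,z)$ is $\sqrt2$-Lipschitz. Also, $G_j(\hat w_j,z_j^*)\le G_j(w_j^*,\hat z_j)$. Strong convexity and the stability bound \eqref{eq:sens} thus give
\[
\frac{\Lambda_j}2\E\|\hat w_j-w_j^*\|^2\le\E\big[\bar G_j(\hat w_j,z_j^*)-\bar G_j(w_j^*,\hat z_j)\big]\le\frac{2\sqrt2}{\Lambda m}.
\]
Since $\rho\le e^2$, it follows that $\E\|w_j-w_j^*\|^2=O(1/(\Lambda_{j+1}\sqrt n))$. The point $w_j^*$ minimizes $\Psi(w)+\frac{\Lambda_j}2\|w-w_{j-1}\|^2$, where now $\Psi(w)=\max_z\{F(w,z)-\frac\Lambda2\|z\|^2\}$. So \eqref{eq:phase} holds with $w_j^*$ in place of $\hat w_j$, and the same summation completes the proof.
\end{proof}

\section{Conclusion}
We determined, up to logarithmic factors, the dimension-free trade-off between risk, uniform stability and subgradient queries. We also showed that differential privacy can raise the query complexity of a convex problem from linear to nearly quadratic while leaving its statistical rate essentially unchanged.

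Three questions remain. For small $\epsilon$, our private bounds of order $nk/\epsilon$ and $nk/\epsilon^2$ do not match. We do not know the smallest nuisance dimension at which the cost becomes superlinear. Finally, our construction does not settle the complexity of non-smooth saddle-point problems in which both players' parameters are released.

\appendix
\section{Proof of Lemma~\ref{lem:prob}}
\label{app:prob}
\begin{proof}
View the frame as the image of the standard basis under a uniformly random linear isometry $U:\R^{N+4M+2}\to\R^D$.

(a) The transcript, output and coefficients of simulation $1$ are fixed functions of the coins, of $\theta^1$, and of the tuple
\[
(p_{j_1},\dots,p_{j_n},\ a^1_1,\dots,a^1_M,\ b^1_1,\dots,b^1_M).
\]
The Gram matrix of this tuple is deterministic and is the same for all sequences of distinct indices. Tuples with equal Gram matrices differ by an orthogonal map. By rotation invariance of $U$, the law of the tuple does not depend on the indices.

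(b) Fix $q$, the indices and the coins. The vectors appearing in the sums in \eqref{eq:dec} are images under $U$ of fixed vectors. These span a subspace $W$ of dimension at most $n+2M$. Condition on the restriction of $U$ to $W$. This determines $u_q^\perp$, while $U$ remains a uniform isometry from $W^\perp$ into $(UW)^\perp$.

For a standard basis vector $z$, only its component in $W^\perp$ contributes to $\ip{Uz}{u_q^\perp}$. By \eqref{eq:cap} and $D\ge(1000nM)^{10}$,
\[
\PP\big(|\ip{Uz}{u_q^\perp}|>\eta\big)\le2e^{-(D-n-2M)\eta^2/2}\le2e^{-2\sqrt D}.
\]
A union bound over at most $M(N+4M+2)\le e^{\sqrt D}/2$ pairs $(q,z)$ proves the claim.

(c) If $t=n$, the sum in $\cE_3$ equals $\bar\pi$, and the claim is immediate. In general, part (a) shows that the coefficients are independent of the random ordering of $S^1$. Given the coefficients, the positions of the special records form a uniform $t$-subset of $[n]$.

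Fix a point that satisfies the premise of $\cE_3$. A uniformly sampled coefficient $\pi_i$ has mean at least $1/(10\beta n)$ and variance at most $1/n$. It differs from its mean by at most $10\beta$. Bernstein's inequality remains valid for sampling without replacement, by \citet[Theorem~4]{H63}. With $s=t/(20\beta n)$, it gives
\[
\PP\Big(\sum_{i:\,j_i\in K}\pi_i<s\Big)\le\exp\Big(-\frac{s^2}{2(t/n+10\beta s/3)}\Big)\le\exp\Big(-\frac{t}{1000\beta^2n}\Big).
\]
A union bound over at most $M$ points finishes the proof.
\end{proof}

\end{document}
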